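# Pairwise Invariants Characterize Space Forms and Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant architectures usually read a cloud of poses through invariants of two poses at a time. For points of Euclidean space this loses nothing, by Weyl's theorem. We prove a converse: on a primitive homogeneous space of dimension at least two, pairwise invariants determine all configurations if and only if the space is Euclidean, spherical or hyperbolic and the group is its full isometry group. No metric or compactness is assumed. This is the Lie group counterpart of Cherlin's binary conjecture for finite groups. For compact isotropy, we extend the classification to all spaces without invariant vector fields, and show that in general every isotropy factor of rank at least two comes from a Stiefel manifold. We apply these results to Equivariant Neural Fields, obtaining in every dimension the complete list of Euclidean conditioning spaces for which pairwise attributes suffice.

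## 1 Introduction

The geometric input of an equivariant network is typically a table of two-point quantities, such as distances, angles or relative poses. Whatever this table fails to record is unavailable to the network, regardless of its depth, width or aggregation rule.

To make this precise, let a group $G$ act on a set $X$. Tuples $x,y\in X^m$ are *equivalent* if they lie in one orbit of the diagonal action. They are *pairwise equivalent* if $(x_i,x_j)$ and $(y_i,y_j)$ are equivalent for all $i,j$. We call $X$ **pairwise complete** if pairwise equivalent tuples of any finite length are equivalent. This holds exactly when every joint invariant is a function of two-point invariants.

Euclidean space is pairwise complete under $\mathrm E(n)$, since distances determine a point cloud (Weyl, 1946). Current architectures use many other spaces. Equivariant Neural Fields (ENFs) are conditioned on clouds of latent poses (Wessels et al., 2025), and the reduction to the isotropy of García-Castellanos et al. (2026) lets these poses lie in any homogeneous space $G/H$. That reduction computes the invariants attached to one pose. Its authors leave open how conditioning spaces compare, and when aggregating such invariants can be universal. Pairwise completeness is a prerequisite for the latter.

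In this work, we show that this prerequisite is very rigid. Among primitive homogeneous spaces it singles out the three classical geometries. Among imprimitive spaces with compact isotropy it leads to spaces of orthonormal frames. The analogous problem for finite primitive groups was posed by Cherlin and settled using the classification of finite simple groups (Gill, Liebeck and Spiga, 2022). Our proof uses no classification of simple groups. Further background is given in Appendix A.

We then determine the pairwise complete pose spaces of the Euclidean groups. For example, under $\mathrm{SE}(3)$ the only one with compact isotropy is the group itself.

## 2 Main Result

This section states the classification. The standard facts we use are collected in Appendix B, and the proofs are in Appendix C.

**Problem Formulation.** Let $G$ be a Lie group with finitely many components, acting smoothly, transitively and effectively on a connected manifold $M$. Fix $p_0\in M$, let $H:=\mathrm{Stab}_G(p_0)$, and let $\mathfrak g,\mathfrak h$ be the Lie algebras. We ask when $M$ is pairwise complete. In terms of the transporters $G_{p,q}:=\{g\mid g\cdot p=q\}$, we ask when every finite family of pairwise intersecting transporters has a common element.

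**Approach Overview.** We transfer pairwise completeness to the linear action of $H$ on $T_{p_0}M$. When $H$ fixes no nonzero tangent vector, a maximality argument produces a single element with the same property. Its conjugates generate many pairwise equivalent triangles, and these force $H$ to contain reflections. In the general case we use the weights of a maximal torus instead.

### 2.1 Stiefel Manifolds

Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, and write $\mathrm U(k,\mathbb K)$ for $\mathrm O(k)$, $\mathrm U(k)$ or $\mathrm{Sp}(k)$.

**Definition 2.1.** Let $W$ be a nondegenerate Hermitian space over $\mathbb K$ of any signature, and let $N\subseteq W$ be a totally isotropic subspace. Give $\mathbb K^k$ its positive definite form. The *Stiefel manifold* $\mathrm{St}(k,W,N)$ consists of the isometric embeddings $W\to\mathbb K^k\oplus W$ that restrict to the identity on $N$. Its group consists of the isometries of $\mathbb K^k\oplus W$ that fix $N$ pointwise.

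The action is transitive by Witt's theorem, with isotropy $\mathrm U(k,\mathbb K)$. Taking $N=0$ gives spheres, hyperboloids and the usual frame manifolds. Taking $W=\mathbb R^{j+1,1}$ and $N$ a null line gives $\mathrm E(k+j)/\mathrm O(k)$, the space of positions carrying $j$ orthonormal directions.

**Lemma 2.1.** *Every product of Stiefel manifolds is pairwise complete under the product group.*

*Proof.* Transporters of a product are products, so consider one factor. Let $(f_i)$ and $(f_i')$ be pairwise equivalent. Then $\langle f_i(w),f_j(w')\rangle=\langle f_i'(w),f_j'(w')\rangle$ for all $i,j,w,w'$. The span of the $f_i(W)$ is nondegenerate, because it contains $f_1(W)$, whose orthogonal complement is definite. The same holds for the $f_i'$. Hence $f_i(w)\mapsto f_i'(w)$ defines an isometry of the spans. It fixes $N$ and extends by Witt's theorem. ∎

### 2.2 The Converse to Weyl's Theorem

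The action is *primitive* if it preserves no foliation with leaves of dimension strictly between $0$ and $\dim M$. Equivalently, no $\mathrm{Ad}(H)$-invariant subalgebra lies strictly between $\mathfrak h$ and $\mathfrak g$ (Golubitsky, 1972). By a *space form* we mean Euclidean space, the round sphere or real hyperbolic space, of dimension at least two, with its full isometry group.

**Theorem 2.1 (Primitive spaces).** *A primitive homogeneous space of dimension at least two is pairwise complete if and only if it is a space form.*

Most of the proof goes into the following more general statement for compact isotropy.

**Theorem 2.2 (Spaces without invariant vector fields).** *Suppose that $H$ is compact and that $M$ has no nonzero invariant vector field. Then $M$ is pairwise complete if and only if $(G,M)$ is a direct product of factors of the following two kinds:*

1. *space forms;*
2. *connected abelian Lie groups $A$, with the group $A\rtimes\{\pm1\}$.*

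Invariant vector fields occur on frame manifolds, where a position can move along one of its own directions. The next theorem allows them.

**Theorem 2.3 (General compact isotropy).** *Suppose that $H$ is compact and $M$ is pairwise complete. Then $\mathfrak h$ is a direct sum of ideals $\mathfrak h_i$ with the following properties.*

1. *The ideals $\mathfrak g_i$ of $\mathfrak g$ generated by the $\mathfrak h_i$ commute with one another.*
2. *If $\mathfrak h_i$ has rank at least two, there is a Stiefel manifold, whose group has Lie algebra $\mathfrak s$, and an isomorphism $\mathfrak g_i/\mathfrak z(\mathfrak g_i)\cong\mathfrak s/\mathfrak z(\mathfrak s)$ carrying $\mathfrak h_i$ onto the isotropy algebra $\mathfrak u(k,\mathbb K)$.*

Here $\mathfrak z$ denotes the center. By Lemma 2.1, all these local models occur.

> **Intuition for the appearance of reflections.** Suppose that $M$ is a vector space and $G$ contains its translations. Let $z'=az$ with $a\in H$. The triangles $(0,\,z+z',\,z)$ and $(0,\,z+z',\,z')$ are the two halves of a parallelogram, and their corresponding sides are equivalent. Pairwise completeness therefore gives an element of $H$ exchanging $z$ and $z'$. On a curved space there are no exact parallelograms. We replace them by triangles whose apex is found with the implicit function theorem.

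### 2.3 Properties of the Classification

#### 2.3.1 Compactness of the Isotropy

**Proposition 2.1.** *If $M$ is pairwise complete, then $\mathfrak h$ contains no nonzero $A$ such that $\mathrm{ad}\,A$ is diagonalizable over $\mathbb R$ on $\mathfrak g$.*

This excludes affine, projective, conformal and Minkowski geometry. It also shows that the compactness assumption in Theorems 2.2 and 2.3 follows from pairwise completeness whenever $G$ is a linear algebraic group and $H$ is a reductive algebraic subgroup.

#### 2.3.2 Simple Groups

**Corollary 2.1.** *Let $\mathfrak g$ be simple and let $H$ be compact of rank at least two. If $M$ is pairwise complete, then $(\mathfrak g,\mathfrak h)$ is one of*
$$(\mathfrak{so}(p,q),\mathfrak{so}(k)),\qquad(\mathfrak u(p,q)/\mathbb R\mathrm i,\ \mathfrak u(k)),\qquad(\mathfrak{sp}(p,q),\mathfrak{sp}(k)),$$
*with $k\le p$ and the block embedding. In particular, $\mathfrak g$ is not exceptional.*

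**Remark 2.1.** The rank assumption is necessary. The space $\mathrm U(5)/\{zI_3\oplus I_2\mid |z|=1\}$ is pairwise complete and is not of Stiefel type (Appendix C.6). Also, Theorem 2.3 classifies local models only. The sphere $\mathrm U(k+1)/\mathrm U(k)$ is pairwise complete, while its central quotient $\mathbb{CP}^k$ is not.

## 3 Use Case: Equivariant Neural Fields

Consider a field evaluated at $m$ input points and conditioned on $\ell$ latent poses, each labelled by its context vector. Suppose the model reads this configuration only through two-point invariants. If pairwise completeness fails, the model takes equal values on two inequivalent configurations for every choice of weights. If it holds, continuous separating two-point invariants followed by an MLP are universal on compact sets (Dym and Gortler, 2025).

Let $\sigma_k:=\mathrm{diag}(-I_k,I_{n-k})$, and let $\mathrm O(k),\mathrm E(k)\le\mathrm E(n)$ act on the first $k$ coordinates.

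**Theorem 3.1 (Euclidean conditioning spaces).** *Let $n\ge2$. The following statements hold up to conjugacy.*

1. *For compact $H$, the space $\mathrm E(n)/H$ is pairwise complete if and only if $H=\mathrm O(k)$ with $0\le k\le n$, or $H=\{I,\sigma_k\}$ with $k$ odd or $3k>2n$.*
2. *For compact $H$, the space $\mathrm{SE}(n)/H$ is pairwise complete if and only if $H$ is trivial, or $H=\{I,\sigma_k\}$ with $k$ even and $3k>2n$.*
3. *For any closed $H$, two-point invariants separate the orbits of $(\mathbb R^n)^m\times(\mathrm E(n)/H)^\ell$ for all $m,\ell\ge1$ if and only if $H=\mathrm O(k)$ or $H=\mathrm E(k)$, with $0\le k\le n$.*

*Proof.* See Appendix D.

In low dimensions, the first two parts give the following lists.

| Group | Compact isotropy groups of pairwise complete pose spaces |
|---|---|
| $\mathrm E(2)$ | $\mathrm O(2)$, $\mathrm O(1)$, $\{\pm I\}$, $\{I\}$ |
| $\mathrm{SE}(2)$ | $\{\pm I\}$, $\{I\}$ |
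| $\mathrm E(3)$ | $\mathrm O(3)$, $\mathrm O(2)$, $\mathrm O(1)$, $\{\pm I\}$, $\{I\}$ |
| $\mathrm{SE}(3)$ | $\{I\}$ |

By the third part, the four $\mathrm E(3)$ pose spaces worked out by García-Castellanos et al. (2026) are exactly those with compact isotropy for which pairwise attributes suffice in the presence of input points. There is just one further family, $\mathrm E(n)/\mathrm E(k)$, whose poses are tuples of mutually orthogonal oriented hyperplanes.

## 4 Discussion and Future Work

We showed that the sufficiency of two-point invariants characterizes the classical geometries among primitive homogeneous spaces. On any other primitive pose space, a universal model on labelled pose clouds needs information beyond the invariants of pairs of input poses.

Our results do not cover every imprimitive action. Outside the Euclidean groups, they leave open finite isotropy and rank-one factors when invariant vector fields exist. They also leave open which coverings and central quotients of the local models are pairwise complete, and the general imprimitive case with noncompact isotropy.

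## A Related Work

In permutation group theory, pairwise complete actions are called *binary*. The finite primitive ones were classified through work of Cherlin (2016), Wiscons (2016) and others, completed by Gill, Liebeck and Spiga (2022). We borrow three ideas from this literature. The parallelogram argument is Cherlin's. The three-stabilizer factorization (1), and the use of elements with extremal fixed sets, appear in work of Gill and Guillot (2023). Proposition 2.1 is a continuous analogue of the method of 2-transitive subsets.

Characterizing space forms by the mobility of figures is the Helmholtz–Lie space problem. Lie (1893) studied three-dimensional groups for which two points have a single invariant and larger tuples have no new ones. Birkhoff (1944), Wang (1952) and Tits (1955) start from a metric and require congruence to be decided by distance alone. Theorem 2.1 allows arbitrarily many two-point invariants and derives the metric.

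Domokos and Szabó (2011) prove that Zariski closed cosets of a linear algebraic group in characteristic zero have a finite Helly number. Thus joint invariants of some bounded order suffice for algebraic actions. Our question is when that order is two.

Bekkers et al. (2024) and Bellaard et al. (2025) study the invariants of a single pair of poses. Completeness results for message passing on Euclidean point clouds, such as Dym et al. (2026), concern a space where pair data are already known to determine the configuration.

## B Mathematical Preliminaries

Since $M$ is connected, the identity component $G^0$ is transitive. By effectiveness, $\mathfrak h$ contains no nonzero ideal of $\mathfrak g$.

When $H$ is compact or discrete, fix an $\mathrm{Ad}(H)$-invariant splitting $\mathfrak g=\mathfrak h\oplus V$ and put $\psi(v):=\exp(v)\cdot p_0$. This map is analytic, $H$-equivariant, and a diffeomorphism near $0$. Invariant vector fields correspond to the fixed space $V^H$. If $H$ is compact, it acts faithfully on $V$ and preserves an inner product, and $\psi$ is injective on an invariant ball.

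For a linear action, $V^a$ is the fixed space of $a$, and $H_A$ is the pointwise stabilizer of $A\subseteq V$. Besides basic Lie theory and Witt's extension theorem, we use the following facts.

- **(F1)** An orthogonal representation of a compact group has an open dense invariant set of *principal* points. Their stabilizers are conjugate, and each acts trivially on the normal space to the orbit (Bredon, 1972, IV.3).
- **(F2)** Every automorphism of a nonzero real semisimple Lie algebra fixes a nonzero vector. Borel and Mostow (1955) prove this for semisimple automorphisms, and the general case follows by Jordan decomposition.
- **(F3)** Let $\mathfrak q$ be a subalgebra of a real semisimple Lie algebra, and let $\mathfrak n$ consist of the nilpotent elements of its radical. If $\mathfrak q$ is the normalizer of $\mathfrak n$, then $\mathfrak q$ is parabolic (Bourbaki, 2005, VIII, §10).
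- **(F4)** A reductive real linear algebraic group is stable under transposition in a suitable basis (Mostow, 1955). Hence it is compact unless its Lie algebra contains a nonzero matrix that is diagonalizable over $\mathbb R$.

## C Proofs of the Main Results

### C.1 Reduction to the Tangent Space

**Lemma C.1 (Gluing).** *Let $X$ be a pairwise complete $G$-set, and let $S,S',T\subseteq X$ be finite. Suppose that $a\in G$ fixes $S$ pointwise, $b\in G$ fixes $S'$ pointwise, and $a=b$ on $T$. Then some $g\in G$ fixes $S\cup S'$ pointwise and agrees with $a$ on $T$.*

*Proof.* Compare the tuples listing $(S,S',T)$ and $(S,S',aT)$. Every pair of entries is matched by the identity, by $a$, or by $b$. ∎

For a linear action we may take $S,S',T$ to be subspaces, by choosing bases. In particular, if $V$ is a pairwise complete $H$-module and $A,B,C$ are subspaces, then
$$H_A\cap H_BH_C=H_{A+B}\,H_{A+C}.\tag{1}$$
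Indeed, if $a=bc$ lies in the left side, then $a=b$ on $C$. Gluing gives $g\in H_{A+B}$ with $g^{-1}a\in H_{A+C}$. The other inclusion is clear.

**Lemma C.2 (Linearization).** *If $M$ is pairwise complete and $H$ is compact or discrete, then $V$ is pairwise complete under $H$.*

*Proof.* Let $(v_i)$ and $(w_i)$ be pairwise $H$-equivalent. For each $t$, the tuples $(p_0,\psi(tv_i))$ and $(p_0,\psi(tw_i))$ are pairwise equivalent. So some $h_t\in H$ satisfies $\psi(th_tv_i)=\psi(tw_i)$ for all $i$.

If $H$ is compact, take $t\neq0$ small and use injectivity of $\psi$. If $H$ is discrete, it is countable, so a single $h$ occurs for uncountably many $t$. The analytic curves $\psi(thv_i)$ and $\psi(tw_i)$ then coincide, and differentiation gives $hv_i=w_i$. ∎

**Lemma C.3.** *If a finite-dimensional $H$-module $V$ is pairwise complete, then $V^h=V^H$ for some $h\in H$.*

*Proof.* Choose $h$ with $\dim V^h$ minimal. Suppose that some element does not fix $V^h$ pointwise, and among such elements choose $a$ with $\dim V^a$ maximal. Put $b:=ha$. Applying (1) to $a=h^{-1}b$ gives $a=uv$, where $u$ fixes $V^a+V^h$ and $v$ fixes $V^a+V^b$.

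The element $v$ does not fix $V^h$ pointwise. By maximality $V^v=V^a$, so $V^b\subseteq V^a$. Since $h=ba^{-1}$, we get $V^b\subseteq V^a\cap V^h\subsetneq V^h$. This contradicts the choice of $h$. ∎

### C.2 The Exchange Property

A group $H\le\mathrm{GL}(V)$ has the *exchange property* if, for all $a\in H$ and $z\in V$, some $g\in H$ fixes $V^a$ pointwise and exchanges $z$ with $az$. This property passes to every pointwise stabilizer $H_A$.

**Lemma C.4.** *The group $H$ has the exchange property in each of the following cases.*

1. *$V$ is pairwise complete under the affine group $V\rtimes H$.*
2. *$M$ is pairwise complete, $H$ is compact, and $V^H=0$.*

*Proof.* **1)** Put $y:=z+az$. The affine map $v\mapsto y+a^{-1}(v-y)$ fixes $y$ and sends $z$ to $az$. Glue it with $a$, which fixes $0$ and a basis of $V^a$. The resulting $g\in H$ fixes $V^a$ and $z+az$, and sends $z$ to $az$. Hence $g(az)=z$.

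**2)** Lemmas C.2 and C.3 provide $b\in H$ with $1-b$ invertible. For any such $b$, put
$$y_b:=z+(1-b)^{-1}(az-z).$$
We claim that some $g\in H$ fixes $V^a$ and $y_b$ and sends $z$ to $az$.

The element $b_v:=\exp(v)\,b\exp(-v)$ fixes $\psi(v)$, and
$$\psi^{-1}\bigl(b_v\cdot\psi(w)\bigr)=(1-b)v+bw+O(|v|^2+|w|^2).$$
By the implicit function theorem there is a curve $v(t)=ty_b+O(t^2)$ with $b_{v(t)}\cdot\psi(tz)=\psi(t\,az)$.

Let $u_1,\dots,u_s$ be a basis of $V^a$. Apply Lemma C.1 to $a$ and $b_{v(t)}$, with
$$S=\{p_0,\psi(tu_1),\dots,\psi(tu_s)\},\qquad S'=\{\psi(v(t))\},\qquad T=\{\psi(tz)\}.$$
For small $t\ne0$, this gives $g_t\in H$ fixing $V^a$ and $v(t)/t$, with $g_tz=az$. Any limit point of the $g_t$ as $t\to0$ proves the claim.

Now, among the elements that fix $V^a$ and send $z$ to $az$, choose $g$ with $\dim V^g$ maximal. Applying the claim with $g$ in place of $a$, maximality shows that $V^g$ contains both $y_b$ and $y_{b^{-1}}$. Since $(1-b)^{-1}+(1-b^{-1})^{-1}=1$, their sum is $z+az$. Thus $g$ exchanges $z$ and $az$. ∎

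The next proof uses a section of the action, in the sense of Palais and Terng (1987).

**Lemma C.5.** *Let $K\le\mathrm O(V)$ be compact, and suppose that any two vectors in one orbit are exchanged by an element of $K$. Let $U$ be an irreducible submodule with $\dim U\ge2$. Then, for a dense set of $w\in U^\perp$, the stabilizer $K_w$ is transitive on the unit sphere of $U$.*

*Proof.* Let $z=u+w$ be principal, with $0\ne u\in U$ and $w\in U^\perp$. Put
$$P:=K_z,\qquad\Sigma:=V^P,\qquad\Pi:=N_K(P)/P.$$
If $a\in N_K(P)$, an element exchanging $z$ and $az$ lies in $aP$, so it acts as $a$ on $\Sigma$. Hence $a^2z=z$. The compact Lie group $\Pi$ therefore has exponent at most two, so it is finite and abelian.

Consequently $(\mathfrak k/\mathfrak p)^P=\mathrm{Lie}(\Pi)=0$. For $x\in\Sigma$, the $P$-module $\mathfrak kx$ is a quotient of $\mathfrak k/\mathfrak p$, so $\mathfrak kx\subseteq\Sigma^\perp$. Equality holds at $z$ by (F1), and hence on a Zariski open subset of $\Sigma$. At those points the map $K\times\Sigma\to V$ is a submersion. Principal points are thus dense in $\Sigma$, and each of them has stabilizer exactly $P$.

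Let $x,y\in\Sigma$ be principal, and let $h\in K$ maximize $\langle hx,y\rangle$. Then $hx\perp\mathfrak ky$, so $hx\in\Sigma$ and $h$ normalizes $P$. By continuity,
$$\max_{h\in K}\langle hx,y\rangle=\max_{\pi\in\Pi}\langle\pi x,y\rangle\qquad\text{for all }x,y\in\Sigma.\tag{2}$$

Suppose $\dim(\Sigma\cap U)\ge2$. Then $\Sigma\cap U$ contains orthonormal common eigenvectors $x,y$ of $\Pi$. Applying (2) to $x$ and $\pm y$ gives $Kx\perp y$, contradicting irreducibility. So $\Sigma\cap U=\mathbb Ru$.

Since $\Sigma=(\Sigma\cap U)\oplus(\Sigma\cap U^\perp)$, the space $\mathfrak kz=\Sigma^\perp$ contains $U\cap u^\perp$. Every vector of $U\cap u^\perp$ is therefore of the form $Bu$ with $B\in\mathfrak k$ and $Bw=0$. So the compact orbit $K_wu$ is open in a connected sphere, and equals it. ∎

**Proposition C.1.** *Let $H\le\mathrm O(V)$ be compact with the exchange property, and let $V$ be pairwise complete under $H$. Then there is an orthogonal decomposition $V=V^H\oplus\bigoplus_iU_i\oplus\bigoplus_jL_j$, with $\dim U_i\ge2$, such that*
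$$H=\prod_i\mathrm O(U_i)\times\prod_j\{\pm I_{L_j}\}.\tag{3}$$

*Proof.* Let $U$ be an irreducible submodule with $\dim U\ge2$.

**1) $H_{U^\perp}$ is transitive on the sphere of $U$.** Choose a maximal subspace $A\subseteq U^\perp$ such that $H_A$ is irreducible on $U$. If $A\ne U^\perp$, Lemma C.5 for $H_A$ gives $w\notin A$ such that $H_{A+\mathbb Rw}$ is still irreducible on $U$. Hence $A=U^\perp$, and the same lemma gives transitivity.

**2) $H$ contains $\mathrm O(U)$.** Choose a maximal subspace $A\supseteq U^\perp$ such that $K:=H_A$ has positive dimension. Then $K$ has an irreducible submodule $D\subseteq A^\perp$ with $\dim D\ge2$. Step 1 for $K$ shows that $H_{D^\perp}$ is transitive on the sphere of $D$. By maximality, $A=D^\perp$ and $K_e$ is finite for every unit vector $e\in D$.

Write any $\delta\in D\cap e^\perp$ as $Be$ with $B\in\mathfrak k$. Some $g_t\in K$ exchanges $e$ and $\exp(tB)e$, and so negates their difference. A limit point as $t\to0$ fixes $e$ and negates $\delta$. A real vector space is not a finite union of proper subspaces, so a single $s_e\in K_e$ negates all of $D\cap e^\perp$.

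The products $s_es_{e'}$ generate $\mathrm{SO}(D)$. Since $K_e$ is finite, $\dim D=2$. Thus $s_e$ is a hyperplane reflection of $V$ with normal in $U$. By Step 1, $H$ contains all such reflections, and hence $\mathrm O(U)$.

**3) The remaining summands.** Split off the factors $\mathrm O(U_i)$. What remains acts by sign characters. Let $L_j$ be the isotypic spaces of the distinct nontrivial characters, and pick $0\ne w_j\in L_j$. Any two of these characters are independent. Hence $(w_j)$ is pairwise equivalent to $(\epsilon_jw_j)$ for every choice of signs, and pairwise completeness gives (3). ∎

### C.3 Proof of Theorem 2.2

**1) Sufficiency.** Space forms are pairwise complete by Lemma 2.1; for hyperbolic space, restrict to one sheet of the hyperboloid. In $A\rtimes\{\pm1\}$, each transporter consists of one translation and one point reflection. The transporters are thus edges of a bipartite graph, and pairwise intersecting edges of such a graph share a vertex. Products preserve pairwise completeness.

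**2) Local structure.** Conversely, let $M$ be pairwise complete. Lemmas C.2 and C.4 and Proposition C.1 give (3) with $V^H=0$. In particular $-I\in H$, so $M$ is a Riemannian symmetric space and $[V,V]\subseteq\mathfrak h=\bigoplus\mathfrak{so}(U_i)$.

The sign change on any one summand is central in $H$, so brackets between different summands vanish. The space $[L_j,L_j]$ lies in $\mathfrak h^H=0$. On $U_i$, equivariance under $\mathrm O(U_i)$ gives $[x,y]=c_i\,x\wedge y$. The curvature tensor $-[[x,y],z]$ therefore identifies the universal cover as
$$\widetilde M=\prod_iM_i\times\prod_jL_j,$$
where the $M_i$ are space forms.

The group $\widetilde G$ of lifts of elements of $G$ has isotropy (3) and contains all geodesic symmetries. These symmetries generate a transitive group, so
$$\widetilde G=\prod_i\mathrm{Isom}(M_i)\times\prod_j\bigl(L_j\rtimes\{\pm1\}\bigr).$$
The deck group $\Gamma$ is discrete and normal, so it centralizes $\widetilde G^0$. It therefore lies in the group $Z$ generated by the antipodal maps of the sphere factors and the translations of the $L_j$. Note that $Z$ acts freely.

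**3) The deck group.** We use the following consequence of gluing, for $a,b\in H$ and $x\in M$:
$$V^a+V^b=V\ \text{ and }\ ax=bx\quad\Longrightarrow\quad ax=x.\tag{4}$$
Indeed, take $S$ and $S'$ to consist of $p_0$ and the images under $\psi$ of small bases of $V^a$ and $V^b$. Only the identity fixes $S\cup S'$.

Let $\gamma\in\Gamma$. Choose $\tilde x\in\widetilde M$ factor by factor: the base point where $\gamma$ is trivial, a point of the equator where it is antipodal, and half the translation vector where it is a translation. On each factor, the symmetry at the base point moves $\tilde x$ as $\gamma^{-1}$ does. So $-I\in H$ fixes the image $x\in M$ of $\tilde x$.

Let $a$ be the sign change on one summand and $b$ the sign change on all the others. Then $ax=bx$, so $ax=x$ by (4). Since $Z$ acts freely, the component of $\gamma$ in that factor belongs to $\Gamma$. Hence $\Gamma$ is a product over the factors.

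Finally, suppose $\Gamma$ contains the antipodal map of a sphere $M_i$. Let $a,b$ be the reflections with orthonormal normals $e,e'\in U_i$. Let $\tilde x$ be the equator point in direction $e+e'$, with all other coordinates at the base point. Then $ax=bx$ but $ax\ne x$, contradicting (4).

Thus $M=\prod M_i\times\prod L_j/\Gamma_j$, and $G=\widetilde G/\Gamma$ is the stated product. ∎

### C.4 Proofs of Proposition 2.1 and Theorem 2.1

*Proof of Proposition 2.1.* Suppose such an $A$ exists. It is not central, by effectiveness. The eigenspaces of $\mathrm{ad}\,A$ with nonzero eigenvalue generate a subalgebra that is a nonzero ideal of $\mathfrak g$, so they do not all lie in $\mathfrak h$. Choose $B\notin\mathfrak h$ with $[A,B]=\lambda B$ and $\lambda\neq0$.

The immersed curve $c(t):=\exp(tB)\cdot p_0$ satisfies
$$\exp(sB)\cdot c(t)=c(s+t),\qquad\exp(sA)\cdot c(t)=c(e^{\lambda s}t).$$
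So all pairs $(c(s),c(t))$ with $s<t$ are equivalent. By pairwise completeness, all tuples $(c(t_1),\dots,c(t_m))$ with $t_1<\dots<t_m$ lie in one orbit. They form an immersed $m$-dimensional manifold, which is impossible for $m>\dim G$. ∎

*Proof of Theorem 2.1.* Space forms are pairwise complete, and they are primitive because their isotropy is irreducible.

Conversely, let $M$ be primitive and pairwise complete. A nonzero invariant vector field would give an invariant foliation by curves, so there is none. It suffices to prove that $H$ is compact. Then Theorem 2.2 applies, and the only primitive spaces of dimension at least two in its list are the space forms.

**Case 1: $\mathfrak g$ is not semisimple.** Let $\mathfrak a$ be the last nonzero term of the derived series of the radical. It is an abelian ideal preserved by $H$, so $\mathfrak g=\mathfrak h+\mathfrak a$. The intersection $\mathfrak h\cap\mathfrak a$ is then an ideal, hence zero.

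The connected subgroup $A$ with Lie algebra $\mathfrak a$ is abelian, normal and transitive, so it acts freely. Thus $M=A=\mathfrak a/\Lambda$ with $\Lambda$ discrete, and $G=A\rtimes H$. The group $H$ has finitely many components and acts faithfully on $\mathfrak a$. By primitivity it acts irreducibly.

If $\Lambda\ne0$, then $\Lambda$ spans $\mathfrak a$ and is fixed by $H^0$, so $H$ is finite. Assume $\Lambda=0$. Then $H$ has the exchange property by Lemma C.4.

If $az=\lambda z$ with $\lambda$ real and $z\neq0$, exchanging $z$ and $az$ gives $\lambda^2=1$. If $a$ has a nonreal eigenvalue $\lambda$, take a corresponding invariant real plane, with basis $z,az$, and let $g$ exchange these vectors. On this plane $ga$ fixes $z$ and has determinant $-|\lambda|^2$. So $-|\lambda|^2$ is a real eigenvalue of $ga$, and $|\lambda|=1$.

Traces are therefore bounded on $H$. By irreducibility, the linear span of $H$ is a semisimple algebra, whose trace form is nondegenerate. Hence $H$ is bounded.

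Its closure $K$ is compact. By taking limits, any two vectors in one $K$-orbit are exchanged by $K$. Lemma C.5 shows that $K$, and hence $K^0$, is transitive on the sphere. By Schur's lemma, the center of $K^0$ has dimension at most one. Now $H^0$ is a dense connected Lie subgroup of $K^0$, so it contains $[K^0,K^0]$. The quotient $K^0/[K^0,K^0]$ is at most a circle, so $H^0=K^0$ and $H$ is compact.

**Case 2: $\mathfrak g$ is semisimple and $\mathfrak h=0$.** Here $H$ is discrete and $\mathfrak g^H=0$. Lemmas C.2 and C.3 give an automorphism of $\mathfrak g$ with no nonzero fixed vector. This contradicts (F2).

**Case 3: $\mathfrak g$ is semisimple and $\mathfrak h\ne0$.** The normalizer of $\mathfrak h$ is $H$-invariant and proper, so it equals $\mathfrak h$. Hence the real algebraic group $\widehat H\le\mathrm{Aut}(\mathfrak g)$ stabilizing $\mathfrak h$ has Lie algebra $\mathrm{ad}\,\mathfrak h$.

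Let $\mathfrak n\subseteq\mathfrak h$ correspond to its unipotent radical. If $\mathfrak n\ne0$, the normalizer of $\mathfrak n$ is $H$-invariant, proper, and contains $\mathfrak h$, so it equals $\mathfrak h$. Then $\mathfrak h$ is a proper parabolic subalgebra by (F3). Its grading element contradicts Proposition 2.1.

So $\widehat H$ is reductive, and it is compact by (F4) and Proposition 2.1. The map $\mathrm{Ad}:H\to\widehat H$ has open image. It is injective, because an element of its kernel fixes $p_0$ and commutes with the transitive group $G^0$. Hence $H$ is compact. ∎

### C.5 Proofs of Theorem 2.3 and Corollary 2.1

By Lemma C.2, $V$ is pairwise complete. Let $T\le H$ be a maximal torus, of dimension $r$. The weights of $V$ span $\mathfrak t^*$, by faithfulness.

**1) The nonzero weights lie on $r$ lines.** Suppose not. Then there are a basis of weights $\mu_1,\dots,\mu_r$ and a weight $\nu$ with at least two nonzero coordinates, say the first two. In the plane $\bigcap_{j\ge3}\ker\mu_j$, let $\ell_1,\ell_2,\ell_3$ be the kernels of $\mu_1,\mu_2,\nu$. These lines are distinct. Let $A_i\subseteq V$ be the subspace killed by $\ell_i$.

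For $i\ne j$, the weights occurring in $A_i+A_j$ span $\mathfrak t^*$. So the Lie algebra of $H_{A_i+A_j}$ is $T$-invariant and meets $\mathfrak t$ trivially. It is then a sum of root planes. But the bracket of a root plane with itself is a nonzero subspace of $\mathfrak t$. Hence $H_{A_i+A_j}$ is finite.

Since $\ell_1\subseteq\ell_2+\ell_3$, the infinite group $\exp\ell_1$ lies in $H_{A_1}\cap H_{A_2}H_{A_3}$. By (1) this set is finite, a contradiction.

**2) Splitting the isotropy.** Use the inner product $-\mathrm{tr}_V(AB)$ on $\mathfrak h$. The $r$ weight lines are orthogonal for it; let $e_1,\dots,e_r$ be unit vectors along them. Root reflections permute these axes, so each root is a multiple of some $e_p$ or of some $e_p\pm e_q$.

Join $p$ and $q$ when there is a root of the second kind. The connected components of this graph split $\mathfrak h$ into ideals $\mathfrak h_i$. At most one of them acts nontrivially on each irreducible constituent of $V$, since otherwise a weight would lie off the axes. Hence
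$$V=V^{\mathfrak h}\oplus\bigoplus_iV_i,$$
where $\mathfrak h_i$ has no nonzero fixed vector in $V_i$ and kills the other $V_j$.

Let $\mathfrak c_i$ be the centralizer of $\mathfrak h_i$ in $\mathfrak g$. It preserves its complement $[\mathfrak h_i,\mathfrak g]=[\mathfrak h_i,\mathfrak h_i]\oplus V_i$. It follows that $\mathfrak g_i=\mathfrak h_i+V_i+[V_i,V_i]$.

For $i\ne j$, every constituent of $V_i\otimes V_j$ is nontrivial under both $\mathfrak h_i$ and $\mathfrak h_j$, and $\mathfrak g$ has no such constituent. So $[V_i,V_j]=0$, which proves the first assertion.

**3) Factors of rank at least two are classical.** Consider a component with $s\ge2$ vertices. Let $\lambda e_p$ be a weight and $c(e_p\pm e_q)$ a root, with $\lambda c>0$. Their difference is a weight, so it lies on an axis, and therefore $\lambda=c$. By connectedness, after rescaling, the nonzero weights are the $\pm e_p$ and the roots of the second kind are among the $\pm e_p\pm e_q$.

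Change signs along a spanning tree and apply its root reflections. This makes every $e_p-e_q$ a root. By integrality, roots on the axes can only be $\pm e_p$ or $\pm2e_p$. The root system is thus $A_{s-1}$, $D_s$, $B_s$ or $C_s$ in standard coordinates, and the only available highest weights are those of the standard representation and its dual. We may therefore write
$$\mathfrak h_i=\mathfrak u(k,\mathbb K),\qquad V_i=\mathbb K^{k\times m},$$
with $\mathfrak h_i$ acting by left multiplication. Here $k\ge2$, and $k\ge4$ if $\mathbb K=\mathbb R$.

**4) The bracket.** In these cases $V_i\otimes V_i$ contains no copy of $\mathbb K^k$, so $[V_i,V_i]\subseteq\mathfrak h_i+\mathfrak c_i$. The centralizer $\mathfrak c_i$ preserves the isotypic component $V_i$ and acts on it by right multiplications. Hence
$$[[x,y],z]=a(x,y)\,z+z\,b(x,y),$$
where $a$ is equivariant with values in $[\mathfrak h_i,\mathfrak h_i]$ and $b$ is invariant. By Schur's lemma, $b(x,y)$ is a real-linear function of $y^*x$.

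Except for $\mathfrak{so}(4)$, the equivariant linear maps $[\mathfrak h_i,\mathfrak h_i]\to\mathrm{End}_{\mathbb R}(V_i)$ are exactly $A\mapsto(x\mapsto Ax\beta)$ with $\beta\in\mathbb K^{m\times m}$. Their values are skew precisely when $\beta=\beta^*$. Dualizing, and moving a scalar term into $b$ when $\mathbb K=\mathbb C$, we may take
$$a(x,y)=x\beta y^*-y\beta x^*,\qquad\beta=\beta^*.$$

For $\mathfrak{so}(4)$ there could be a further term $\star(x\gamma y^\top-y\gamma x^\top)$, with $\gamma$ symmetric and $\star$ the Hodge star. Apply the Jacobi identity to three matrices whose only nonzero row is $w$, placed in rows 1, 2 and 3 respectively. The fourth row of the identity gives $(w\gamma w^\top)w=0$. So $\gamma=0$.

Now take $x,y$ supported in row 1 and $z$ supported in row 2. The Jacobi identity becomes
$$z\,b(x,y)-z\beta y^*x+z\beta x^*y=0.$$
The products $y^*x$ of such pairs span $\mathbb K^{m\times m}$, so this determines $b$. For all $x,y,z$ we obtain
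$$[[x,y],z]=(x\beta y^*-y\beta x^*)z+z\beta(y^*x-x^*y).\tag{5}$$

The center of $\mathfrak g_i$ is the kernel of the action of $\mathfrak h_i+[V_i,V_i]$ on $V_i$. Indeed, a central element lies in $\mathfrak c_i$, and hence in this kernel. Conversely, the kernel commutes with $V_i$ and $[V_i,V_i]$. Its bracket with $\mathfrak h_i$ lies both in the kernel and in $\mathfrak h_i$, so it is zero. Thus $\mathfrak g_i/\mathfrak z(\mathfrak g_i)$ is determined by (5) and the action of $\mathfrak h_i$.

**5) The model.** Give $\mathbb K^m$ the form $-\beta$, with radical $N$. Choose an isometric embedding $\iota:\mathbb K^m\to W$ into a nondegenerate space of dimension $m+\dim N$, so that its image is $N^\perp$. Write $\iota^\dagger$ for the adjoint. The Lie algebra $\mathfrak s$ of $\mathrm{St}(k,W,N)$ is generated by $\mathfrak u(k,\mathbb K)$ and the operators
$$\begin{pmatrix}0&x\iota^\dagger\\-\iota x^*&0\end{pmatrix},\qquad x\in\mathbb K^{k\times m}.$$
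Since $\iota^\dagger\iota=-\beta$, block multiplication shows that their triple bracket is (5). This proves Theorem 2.3. ∎

*Proof of Corollary 2.1.* Each $\mathfrak g_i$ equals $\mathfrak g$, and distinct ones commute, so there is only one factor. If $N\ne0$, then $\mathfrak s$ contains the nilradical of the parabolic stabilizer of $N$ as a noncentral nilpotent ideal. Simplicity therefore forces $N=0$. ∎

### C.6 The Rank-One Example

Let $G=\mathrm U(5)$ and $H=\{zI_3\oplus I_2\}$. Distinct conjugates of $H$ meet trivially, so distinct transporters share at most one element. A failure of pairwise completeness would thus give three transporters meeting pairwise in three distinct elements. Their ratios satisfy $h_1h_2=h_3$, where
$$h_i=I+(z_i-1)P_i,\qquad z_i\ne1,$$
and the $P_i$ are distinct orthogonal projections of rank three.

Decompose $\mathbb C^5$ into blocks of dimension at most two that are invariant under $P_1$ and $P_2$. On an irreducible two-dimensional block, $h_1h_2$ is not scalar and has no fixed vector. This is impossible for $h_3$, whose only eigenvalues are $1$ and $z_3$.

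So $P_1$ and $P_2$ commute. Comparing eigenvalues gives $z_1=z_2=z_3=-1$. Then all three $h_i$ have determinant $-1$, contradicting $h_1h_2=h_3$. ∎

## D Euclidean Conditioning Spaces

We prove Theorem 3.1.

### D.1 Clouds of Poses

Let $G=\mathrm E(n)$ or $\mathrm{SE}(n)$, let $H$ be compact, and suppose that $G/H$ is pairwise complete. A compact group of motions fixes a point, so we may assume $H\le\mathrm O(n)$.

The translates of $p_0$ form a copy of $\mathbb R^n$ in $G/H$. Any element of $G$ taking one of them to another lies in $\mathbb R^n\rtimes H$. Hence $\mathbb R^n$ is pairwise complete under $\mathbb R^n\rtimes H$. Adjoining $0$ to tuples shows that it is also pairwise complete under $H$. By Lemma C.4 and Proposition C.1, $H$ has the form (3).

Suppose that (3) has two factors, supported on subspaces $P$ and $Q$. Let $a,b$ be the sign changes on $P$ and $Q$. Let $c$ be the rotation through $\pi/4$ in a plane spanned by a vector of $P$ and a vector of $Q$. Since $ab$ commutes with $c$, the pose $x=cH$ satisfies $ax=bx$.

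Apply gluing to $p_0$ and its translates by bases of $P^\perp$ and $Q^\perp$. Only the identity fixes all of these, so $ax=x$, that is, $c^{-1}ac\in H$. But $c^{-1}ac$ does not preserve $P$, a contradiction.

So $H$ is $\mathrm O(k)$ or $\{I,\sigma_k\}$. The space $\mathrm E(n)/\mathrm O(k)$ is pairwise complete by Lemma 2.1. Inside $\mathrm{SE}(n)$ this family occurs only for $k=0$, where transporters are singletons.

For $H=\{I,\sigma_k\}$, the transporters are the edges $\{g,sg\}$ of a graph on $G$, with $s$ conjugate to $\sigma_k$. Pairwise completeness means that this graph has no triangle, that is, no three conjugates satisfy $s_1s_2=s_3$. Three such involutions generate a group of order four, so they fix a point and are simultaneously diagonalizable. Their $(-1)$-eigenspaces must overlap pairwise in dimension $k/2$, with trivial triple intersection. This is possible exactly when $k$ is even and $3k/2\le n$. Parts 1 and 2 follow. ∎

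### D.2 Poses Together with Input Points

**Necessity.** Let $h\in H$ and $x\in\mathbb R^n$ with $hx\ne x$, and let $s$ be the reflection in the hyperplane bisecting $x$ and $hx$. Glue $h$, which fixes the pose $p_0$, with $s$, which fixes $n$ affinely independent points of that hyperplane, along $T=\{x\}$. The resulting element must be $s$. Thus $H$ contains the reflection exchanging any two points of one of its orbits.

Let $\mathcal F$ be the set of nonconstant affine functions whose zero sets are mirrors of reflections in $H$. The product $h$ of two distinct reflections is a nontrivial rotation or translation. As $x$ varies, the bisectors of $x$ and $hx$ run through the whole pencil spanned by the two mirrors. So every nonconstant linear combination of two members of $\mathcal F$ lies in $\mathcal F$.

If $f_1$ and $f_1+c$ lie in $\mathcal F$ for some $c\neq0$, then $\mathcal F$ is closed under adding constants. For functions parallel to $f_1$ this is the pencil property, and for any other $f$ we use $f+c'=(f-f_1)+(f_1+c')$. In all cases, $\mathcal F$ is therefore the set of nonconstant members of a vector space of affine functions.

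If that space contains no nonzero constant, the reflections generate a conjugate of $\mathrm O(k)$. Otherwise they generate a conjugate of $\mathrm E(k)$. This subgroup has the same orbits as $H$, and any motion preserving each of its orbits belongs to it. So it equals $H$.

**Sufficiency.** Translate two pairwise equivalent configurations so that their first input points are at the origin. A pose in $\mathrm E(n)/\mathrm O(k)$ is a position with $n-k$ orthonormal vectors. A pose in $\mathrm E(n)/\mathrm E(k)$ is a tuple of $n-k$ affine functions with orthonormal gradients, and is specified by these gradients and its values at the origin.

In both cases, two-point invariants determine all inner products among the position and direction vectors. In the second case they also determine the values at the origin. By Weyl's theorem, one orthogonal map matches all these vectors, and hence the two configurations. ∎
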